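# Monotone Hard Example Sampling on Convex Losses Is Distributionally Robust Optimization up to a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Example Mining trains a model mostly on the examples that currently have a high loss. Fidon et al. (2022) proved that Distributionally Robust Optimization (DRO) with a $\phi$-divergence is a form of Hard Example Mining. We prove a converse.

Consider any sampler for which raising the loss of one example never makes another example more likely, and which is unchanged when a constant is added to all the losses. Such a sampler need not minimize any objective. We show that it nevertheless determines a DRO objective $R$ with the following property. On every problem with nonnegative convex losses $L$, each equilibrium $\theta^*$ of training satisfies $R(L(\theta^*))\le\min_\theta R(2L(\theta))$. The factor $2$ cannot be lowered uniformly in the number of examples, even with objectives that are neither convex nor of DRO type.

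For Lipschitz convex losses on a compact domain, Stochastic Gradient Descent (SGD) approaches this guarantee at the rate $T^{-1/2}$ when the age of the stored losses is bounded. Up to a factor of $4$, the objective can be computed from the response of the sampler to loss vectors with only two levels. We also show that neither shift invariance nor convexity can simply be dropped.

## 1. Introduction

A model with a low mean loss can still fail on small, unlabelled subsets of the data (Oakden-Rayner et al., 2020). A common response is to sample the examples with a high loss more often. This is done by keeping the hardest examples of a batch (Shrivastava et al., 2016), by sampling according to rank (Loshchilov and Hutter, 2016), by sampling in proportion to a power of the error (Schaul et al., 2016), or by comparing each loss with recently observed ones (Jiang et al., 2019). These methods are specified by a sampling rule, so it is not clear in advance what the trained model is good at.

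Fidon et al. (2022) proposed DRO as the principle behind such heuristics. They showed that DRO with a $\phi$-divergence can be carried out by a sampler. In that sampler, the probability of an example increases with its own loss and does not increase with the loss of any other example. They took these two properties as the formal meaning of Hard Example Mining.

Their theorem goes from an objective to a sampler. Justifying a heuristic requires the opposite direction: if a sampler mines hard examples, does it solve a robust optimization problem? The usual approach is to recognize the sampler as a gradient. However, being a gradient is a system of equalities, whereas mining hard examples is a system of inequalities. We give simple mining rules that are not gradients, and one whose choices are inconsistent with every objective that prefers smaller losses.

In this work, we show that the converse holds up to a universal constant, and we determine that constant. We add one condition to those of Fidon et al.: increasing all the losses by the same amount must not decrease any weight. We call the resulting rules *miners*. All losses are assumed nonnegative.

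1. On convex problems, every miner minimizes a robust objective up to a factor of $2$ in the losses (Theorem 5). The objective depends only on the miner. It is a DRO objective when the weights sum to one.
2. The factor $2$ is optimal as the number of examples grows (Theorem 6).
3. For Lipschitz convex losses, SGD with stale losses of controlled age attains this guarantee. If the miner is continuous, the iterates converge (Theorem 7).
4. Up to a factor of $4$, the objective is an explicit integral of the weight given to a single hard subset (Theorem 8). For weights that sum to one, this determines the worst-case loss percentiles within a factor of $2$, on convex problems where some model has uniformly small loss (Corollary 9).
5. If *any* sampler, applied separately within two balanced strata, minimizes some objective up to a factor $C$ on convex problems with positive losses, then it minimizes a DRO objective up to a factor $2C$ (Theorem 10). Class-balanced loss-proportional sampling violates the added condition and has no bounded factor.
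6. Without convexity, a continuous miner with weights summing to one is either exactly DRO or can drive every loss to infinity (Proposition 11).

### 1.1 Main Mathematical Notations

- $\Delta_n$ is the probability simplex, $\mathbf 1$ is the vector of ones, and $\mathbf 1_S$ is the indicator of $S\subseteq\{1,\dots,n\}$.
- $L(\theta)=(L_i(\theta))_{i=1}^n$ is the vector of per-example losses. The letters $L,M,K,U,V$ also denote generic loss vectors.
- $\{L>t\}$ is short for $\{i:L_i>t\}$.
- A *rule* is a Borel map $w:\mathbb R_+^n\to\mathbb R_+^n$. It is *normalized* if it takes values in $\Delta_n$.
- $w_S(L)=\sum_{i\in S}w_i(L)$ is the weight of $S$, and $Z(L)=\sum_iw_i(L)$ is the total weight.
- $H(L)=\langle w(L),L\rangle$ is the *mined loss*.

## 2. Related Works

Exact objectives are known for particular rules. These include top-$k$ selection (Fan et al., 2017), its mini-batch version (Kawaguchi and Lu, 2020; Levy et al., 2020), prioritized replay (Fujimoto et al., 2020) and hardness weighted sampling (Fidon et al., 2022). In each case the expected update is proportional to a subgradient of a fixed function. Efficient algorithms are also available once a convex DRO objective has been chosen (Levy et al., 2020; Carmon and Hausler, 2022). We do not improve their rates. Our results concern rules for which no objective is given, and we know of no earlier guarantee for the class of miners.

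Boudou et al. (2026) show that non-affine aggregation of gradients can destroy monotonicity on convex problems. Miners avoid this obstruction because their weights depend on loss values. Our notion of equilibrium is the performative stability of Perdomo et al. (2020), applied to a reweighted training set.

Several ingredients of the proofs come from other fields.

- Lemma 4 is a finite-dimensional form of the theory of order-preserving and completely accretive operators (Crandall and Tartar, 1980; Bénilan and Crandall, 1991). We include a direct proof.
- The objective (3) is a section of the function that Fitzpatrick (1988) associates with a monotone operator.
- The comparison with a doubled competitor follows the bicriteria bound for selfish routing of Roughgarden and Tardos (2002).
- The integral in Theorem 8 is modelled on capacitary integrals (Maz'ya, 2011).
- Cycles as obstructions to the existence of an objective go back to Rockafellar (1966), Afriat (1973) and, in continuous time, Ville (see Hurwicz and Richter, 1979).

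## 3. Methods

### 3.1 Background: Objectives and Equilibria of a Sampling Rule

A *DRO objective* is a function of the form

$$F(L)=\max_{q\in\Delta_n}\big(\langle q,L\rangle-\Omega(q)\big),\tag{1}$$

where $\Omega$ is a closed proper convex penalty on $\Delta_n$. Fidon et al. take $\Omega$ to be a multiple of a $\phi$-divergence. Every such $F$ is nondecreasing and satisfies $F(L+c\mathbf 1)=F(L)+c$.

For negative results we allow many more objectives. A function $F$ is *admissible* if $F(sL)<F(L)$ whenever $0<s<1$ and all entries of $L$ are positive. Every DRO objective is admissible.

**Definition 1 (Equilibrium).** A *convex problem* consists of a nonempty compact convex set $\Theta\subset\mathbb R^d$ and continuous convex losses $L_i:\Theta\to\mathbb R_+$. A point $\theta^*\in\Theta$ is an *equilibrium* of the rule $w$ if

$$\langle w(L(\theta^*)),\,L(\theta)-L(\theta^*)\rangle\ge0\qquad\text{for all }\theta\in\Theta.$$

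Thus an equilibrium is optimal for the weights that it generates. The notion is the same for multiplicative weighting by $w$ and for sampling from $w/Z$.

**Definition 2 (Factor).** A rule *minimizes $F$ up to a factor $C>0$* if

$$F(L(\theta^*))\le F(C\,L(\theta))$$

for every convex problem, every equilibrium $\theta^*$ and every $\theta\in\Theta$.

The objective is fixed before the problem is chosen. For (1), multiplying the losses by $C$ is the same as dividing the penalty by $C$ and multiplying the value by $C$.

### 3.2 Hard Example Miners

**Definition 3 (Miner).** A rule $w$ is a *miner* if the following hold.

- **(H1)** $w_i$ is nonincreasing in $L_j$ for all $j\ne i$.
- **(H2)** $Z$ is nondecreasing in each $L_j$.
- **(H3)** $w_i(L+c\mathbf 1)\ge w_i(L)$ for all $i$ and all $c\ge0$.

Conditions (H1) and (H2) imply that $w_i$ is nondecreasing in $L_i$. For a normalized rule, (H2) is automatic and (H3) is equivalent to shift invariance, $w(L+c\mathbf 1)=w(L)$. No continuity or symmetry is required.

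The following familiar rules are miners:

- weights $g_i(L_i)$ with nonnegative nondecreasing $g_i$, such as powers and thresholds;
- nonnegative weights that depend only on rank and favour higher losses, with ties broken by index;
- the hardness weighted samplers of Fidon et al.;
- nonnegative combinations of miners applied to subsets of the examples, such as top-$k$ selection in a random batch.

Rules built from the first three types in this way are subgradients of convex functions. The next two normalized miners are not, in general.

**Example 1 (Random tolerance).** Draw $s$ uniformly from $[0,1]$. Then sample uniformly among the examples whose loss exceeds $\max_jL_j-s$. This gives

$$w_i(L)=\int_{\max_jL_j-1}^{\infty}\frac{\mathbb 1[L_i>t]}{|\{L>t\}|}\,dt,$$

with $0/0=0$. Raising $L_j$ for $j\ne i$ can only raise the lower limit and the denominator, so (H1) holds. The rule is shift invariant and treats all examples symmetrically. It resembles the cost-sharing formula of Littlechild and Owen (1973).

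**Example 2 (Running threshold).** Scan the examples in a fixed cyclic order. Keep a threshold that jumps to any loss exceeding it and decays by $1/n$ at each step. Weight each example by its excess over the threshold. With indices modulo $n$,

$$u_i=\max_{1\le k\le n}\Big(L_{i-k}-\frac kn\Big),\qquad w_i(L)=(L_i-u_i)_+.$$

Condition (H1) and shift invariance are immediate. Since $u_{i+1}=\max(L_i,u_i)-1/n$, we have $w_i=u_{i+1}-u_i+1/n$. The weights therefore sum to one.

The positive results on miners rest on the next lemma, which is proved in Appendix A.

**Lemma 4 (Cut inequality).** *Let $w$ be a miner and let $L,M\in\mathbb R_+^n$.*

1. *If $t\ge0$, $L_i-M_i\ge t$ on $S$, and $L_i-M_i\le t$ outside $S$, then $w_S(L)\ge w_S(M)$.*
2. *$\langle w(L)-w(M),L-M\rangle\ge0$, with equality only if $w(L)=w(M)$.*

### 3.3 SGD with a Miner and Stale Losses

We use the algorithm of Fidon et al. without importance weights, and replace the softmax by an arbitrary miner. Whenever we sample, we assume that $Z>0$ everywhere.

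**Algorithm 1.** Choose $\theta_1\in\Theta$ and set $M_1=L(\theta_1)$. For $t=1,2,\dots$:

1. Draw $i_t$ from $p_t=w(M_t)/Z(M_t)$.
2. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_t\,g_{i_t}(\theta_t))$, where $g_i$ is a subgradient of $L_i$.
3. Obtain $M_{t+1}$ from $M_t$ by replacing entry $i_t$ with $L_{i_t}(\theta_t)$. Other entries may also be refreshed.

An entry of $M_t$ has *age* $t-s$ if it was last evaluated at $\theta_s$. Refreshing one extra entry per iteration, in cyclic order, keeps all ages at most $n$.

**Assumption A($\xi$).** The compact convex set $\Theta$ has diameter at most $D$. Each $L_i$ is nonnegative and $G$-Lipschitz, $\|g_i\|\le G$, and

$$L_i(\theta')\ge L_i(\theta)+\langle g_i(\theta),\theta'-\theta\rangle-\xi\qquad\text{for all }\theta,\theta'\in\Theta.\tag{2}$$

Convex losses have $\xi=0$. We allow $\xi>0$, with $g_i$ any map satisfying (2), because such inequalities arise for wide ReLU networks near initialization (Cao and Gu, 2019).

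### 3.4 Overview of Theoretical Results

#### 3.4.1 From Hard Example Mining to DRO

For a miner $w$, define

$$R(L)=\sup_{M\in\mathbb R_+^n}\big(\langle w(M),L\rangle-H(M)\big),\qquad L\in\mathbb R^n.\tag{3}$$

The adversary in (3) may use any weighting that the miner can produce. It pays the mined loss of a vector that produces this weighting.

**Theorem 5 (Miners solve a robust problem up to a factor of two).** *For every miner, $R$ is finite, convex and nondecreasing, and $R(0)=0$. For all $L,K\in\mathbb R_+^n$,*

$$R(L)\le H(L)\le R(2K)+2\langle w(L),L-K\rangle.\tag{4}$$

*In particular, every equilibrium of a convex problem satisfies*

$$R(L(\theta^*))\le H(L(\theta^*))\le\min_{\theta\in\Theta}R(2L(\theta)).\tag{5}$$

*If the miner is normalized, then $R$ is a DRO objective.*

The proof is in Appendix B. For an unnormalized miner, $R$ has the form (1) with $\mathbb R_+^n$ in place of $\Delta_n$.

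One might hope that a better choice of objective would remove the factor $2$. The next result rules this out.

**Theorem 6 (The factor two is optimal).**

1. *Let $n=r^2$ for an integer $r\ge2$. The running threshold miner minimizes no admissible objective up to a factor smaller than $2-6/(r+2)$.*
2. *For every $C<2$ there is an $n$ for which the random tolerance miner minimizes no DRO objective up to a factor $C$.*

The proof is in Appendix C. It uses only problems with one parameter, affine losses and a unique equilibrium. Part 2 shows that the factor $2$ for DRO remains optimal among miners that treat the examples symmetrically.

#### 3.4.2 Convergence of SGD with a Miner

**Theorem 7 (Convergence of Algorithm 1).** *Let $w$ be a miner with $Z>0$.*

1. *Suppose A($\xi$) holds. Fix $T\ge1$, $\tau\ge0$, $\gamma\in(0,1)$ and $\theta\in\Theta$. Set*
$$\eta_t=\frac{D}{G\sqrt{(1+2\tau)T}},\qquad \varepsilon=\xi+GD\,\frac{\sqrt{1+2\tau}+\sqrt{2\log(1/\gamma)}}{\sqrt T}.$$
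*Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_T$ with weights proportional to $1/Z(M_t)$. Outside an event of probability at most $\gamma$, if all ages up to time $T$ are at most $\tau$, then*
$$R(L(\bar\theta)-\varepsilon\mathbf 1)\le R(2L(\theta)+2\varepsilon\mathbf 1).$$
*For a normalized miner this reads $R(L(\bar\theta))\le R(2L(\theta))+3\varepsilon$.*

2. *Suppose A($0$) holds and $w$ is continuous. Then equilibria exist and all have the same weights. If $\eta_t=\eta_1t^{-a}$ with $\eta_1>0$ and $1/2<a\le1$, and the ages are almost surely $O(\log t)$, then $\theta_t$ converges almost surely to an equilibrium.*

The proof is in Appendix D. The error in part 1 depends on $n$ and on the miner only through $\tau$.

Extra refreshes are unnecessary if every sampling probability is at least some $\pi>0$. A given age then exceeds $\tau$ with probability at most $(1-\pi)^\tau$. Hence $\tau=\lceil\pi^{-1}\log(nT/\gamma)\rceil$ can be used in part 1, at the cost of another $\gamma$ in the failure probability. The age condition of part 2 follows from the Borel–Cantelli lemma. Mixing a normalized miner equally with uniform sampling gives a miner with $\pi=1/(2n)$.

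#### 3.4.3 Link between a Miner and the Loss Percentiles

The supremum in (3) ranges over all loss vectors. Up to constants, vectors with two levels suffice. Define the *profile* of a miner by

$$\mu(S,t)=w_S(t\mathbf 1_S).$$

This is the weight received by a subset $S$ whose loss is $t$ when all other losses are zero. Define also

$$\Psi(L)=\int_0^\infty\mu(\{L>t\},t)\,dt.$$

**Theorem 8 (Explicit objective).** *For every miner and every $L\in\mathbb R_+^n$,*

$$R(L)\le\Psi(L)\le H(2L)\le R(4L).\tag{6}$$

*Every equilibrium of a convex problem satisfies $\Psi(L(\theta^*)/2)\le\Psi(2L(\theta))$ for all $\theta$. Thus the miner minimizes $\Psi(\cdot/2)$ up to a factor $4$.*

Two miners with the same profile therefore minimize the same objective up to a factor $4$, however they behave on other loss vectors.

The profile also determines how far a hidden subset can be left behind. Fix a nonempty $S$ and $\epsilon>0$. Consider all convex problems in which some parameter has every loss at most $\epsilon$. Let $\Lambda(S,\epsilon)$ be the supremum of $\min_{i\in S}L_i(\theta^*)$ over these problems and their equilibria.

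**Corollary 9 (Worst-case percentiles).** *For a normalized miner, let $t_S=\sup\{t\ge0:t\,\mu(S,t)\le\epsilon\}$. Then*

$$t_S\le\Lambda(S,\epsilon)\le2t_S.$$

Maximizing over the sets of size $k$ gives the worst-case $k$-th largest loss. Both results are proved in Appendix E.

#### 3.4.4 Arbitrary Samplers and Stratification

We now drop (H1)–(H3). In this subsection all losses are strictly positive, and $p:(0,\infty)^n\to\Delta_n$ is any sampler. With $H(L)=\langle p(L),L\rangle$, define

$$\kappa(p)=\sup_{L,M}\frac{\langle p(M),L\rangle}{H(L)+H(M)}.$$

By (3) and (4), every normalized miner has $\kappa\le1$.

Samplers are often combined with stratified batches (Puyol-Antón et al., 2021). A *stratified version* of $p$ chooses one of several disjoint strata of $n$ examples with fixed probabilities, and then applies $p$ within that stratum. We write $p\oplus p$ for the version with two equally likely strata.

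**Theorem 10 (Only approximate DRO survives stratification).** *For convex problems with positive losses, the following hold.*

1. *If $\kappa(p)<\infty$, then $p$ and each of its stratified versions minimize a DRO objective up to a factor $2\kappa(p)$.*
2. *The sampler $p\oplus p$ minimizes no admissible objective up to a factor smaller than $\kappa(p)$.*

The proof is in Appendix F. Consequently, if $p\oplus p$ minimizes any admissible objective up to a factor $C$, then both $p$ and $p\oplus p$ solve a DRO problem up to a factor $2C$.

#### 3.4.5 Non-convex Losses

The *mining flow* of a normalized rule is $\dot\theta=-\sum_iw_i(L(\theta))\nabla L_i(\theta)$.

**Proposition 11.** *For a continuous normalized miner, exactly one of the following holds.*

1. *The miner is the gradient of a DRO objective $F$. It minimizes $F$ up to a factor $1$, and $F(L(\theta))$ is nonincreasing along the mining flow for all $C^1$ losses.*
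2. *There are positive, smooth, Lipschitz losses on $[0,\infty)$ such that every loss tends to infinity along the mining flow started at $0$.*

The proof is in Appendix G.

## 4. Examples

### 4.1 Protection of an Underrepresented Subset

Let $S$ contain a fraction $\alpha$ of the examples. The table lists profiles for $t>0$, together with the level $t_S$ of Corollary 9.

| Miner | $\mu(S,t)$ | $t_S$ |
|---|---|---|
| Uniform sampling | $\alpha$ | $\epsilon/\alpha$ |
| Hardest of $b$ independent uniform draws | $1-(1-\alpha)^b$ | $\epsilon/(1-(1-\alpha)^b)$ |
| $\mathrm{softmax}(\beta L)$ | $\alpha e^{\beta t}/(1-\alpha+\alpha e^{\beta t})$ | at most $\max\{2\epsilon,\ \beta^{-1}\log(1/\alpha)\}$ |
| Random tolerance | $\min\{1,\ \alpha+(1-\alpha)t\}$ | at most $\max\{\epsilon,\sqrt\epsilon\}$ |

The softmax row has the same dependence on $\alpha$ and $\beta$ as the Chernoff bound used by Fidon et al. The last row does not depend on $\alpha$. If some parameter of a convex problem has all losses at most $\epsilon\le1$, then every equilibrium of the random tolerance miner has all losses at most $2\sqrt\epsilon$.

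### 4.2 Class-Balanced Proportional Sampling

The sampler $p_i=L_i/\sum_jL_j$ minimizes $\sum_iL_i^2$ exactly. Its unnormalized weights $w_i=L_i$ form a miner, but $p$ itself violates (H3).

Take $L=(\sqrt n,1,\dots,1)$ and $M=(\delta,\delta^2,\dots,\delta^2)$. Then $H(L)\le2$. As $\delta\to0$, we have $H(M)\to0$ and $\langle p(M),L\rangle\to\sqrt n$. Hence $\kappa(p)\ge\sqrt n/2$.

Now choose one of two classes of $n\ge2$ examples with equal probability, and sample in proportion to the loss within that class. By Theorem 10, this sampler minimizes no admissible objective up to a factor smaller than $\sqrt n/2$. It has both monotonicity properties considered by Fidon et al. Those two properties alone therefore give no converse with a constant factor.

## 5. Discussion and Conclusion

On nonnegative convex losses, every shift-invariant sampler that mines hard examples solves a DRO problem up to a factor of two, and no smaller universal factor is possible. The conditions can be checked directly on a heuristic. Its robustness can then be read from its response to a single hard subset.

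The results have two consequences for design. First, shift-invariant miners can be mixed and stratified without losing the guarantee, whereas normalizing loss ratios within each class can destroy it. Second, on general non-convex losses, being exactly DRO is what prevents a continuous normalized miner from increasing every loss. This supports the choice of Fidon et al. to derive their sampler from an objective.

There are also limitations. The factor $2$ multiplies the losses inside $R$, and the penalty of $R$ need not be a $\phi$-divergence. Deep networks are covered only where (2) holds with a small $\xi$. The guarantees concern training losses and do not treat random data augmentation. We have not determined the best factor for each fixed $n$.

## References

- S. N. Afriat. On a system of inequalities in demand analysis: an extension of the classical method. *International Economic Review*, 1973.
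- P. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.
- T. Boudou, B. Le Bars, N. Gupta and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.
- Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.
- M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 1980.
- Y. Fan, S. Lyu, Y. Ying and B. Hu. Learning with average top-k loss. *NeurIPS*, 2017.
- L. Fidon et al. Distributionally robust deep learning using hardness weighted sampling. *Machine Learning for Biomedical Imaging*, 2022. arXiv:2001.02658.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, ANU*, 1988.
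- S. Fujimoto, D. Meger and D. Precup. An equivalence between loss functions and non-uniform sampling in experience replay. *NeurIPS*, 2020.
- L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 1979.
- A. H. Jiang et al. Accelerating deep learning by focusing on the biggest losers. arXiv:1910.00762, 2019.
- K. Kawaguchi and H. Lu. Ordered SGD: a new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.
- D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- S. C. Littlechild and G. Owen. A simple expression for the Shapley value in a special case. *Management Science*, 1973.
- I. Loshchilov and F. Hutter. Online batch selection for faster training of neural networks. *ICLR Workshop*, 2016.
- V. Maz'ya. *Sobolev Spaces*. Second edition, Springer, 2011.
- L. Oakden-Rayner, J. Dunnmon, G. Carneiro and C. Ré. Hidden stratification causes clinically meaningful failures in machine learning for medical imaging. *ACM CHIL*, 2020.
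- J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.
- E. Puyol-Antón et al. Fairness in cardiac MR image analysis. *MICCAI*, 2021.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 1966.
- T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.
- T. Schaul, J. Quan, I. Antonoglou and D. Silver. Prioritized experience replay. *ICLR*, 2016.
- A. Shrivastava, A. Gupta and R. Girshick. Training region-based object detectors with online hard example mining. *CVPR*, 2016.

## Appendix A. Proof of Lemma 4: Cut Inequality

**Part 1.** We move from $M$ to $L$ in three stages, none of which decreases $w_S$.

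First replace $M$ by $M+t\mathbf 1$. By (H3), no weight decreases.

Next raise the coordinates in $S$, one at a time, to their values in $L$. The total weight does not decrease by (H2), and the weights outside $S$ do not increase by (H1). Hence $w_S$ does not decrease.

Finally lower the coordinates outside $S$ to their values in $L$. By (H1), no weight in $S$ decreases. All intermediate vectors are nonnegative.

**Part 2.** Let $x=L-M$ and $y=w(L)-w(M)$, and write $y(S)=\sum_{i\in S}y_i$. Then

$$\langle y,x\rangle=\int_0^\infty y(\{x>t\})\,dt-\int_0^\infty y(\{x<-t\})\,dt.$$

By part 1, the first integrand is nonnegative. By part 1 with $L$ and $M$ exchanged, the second is nonpositive. This proves the inequality.

Suppose that equality holds. Both integrands are right-continuous step functions, so they vanish for every $t\ge0$.

If $x_i=t\ge0$, part 1 applies to $\{x>t\}\cup\{i\}$ and gives $y_i\ge0$. Symmetrically, $x_i\le0$ implies $y_i\le0$. In particular $y_i=0$ when $x_i=0$. The entries of $y$ on $\{x>0\}$ are nonnegative and sum to zero, so they vanish. The same argument applies on $\{x<0\}$. ∎

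## Appendix B. Proof of Theorem 5: From Hard Example Mining to DRO

The function $R$ is a supremum of nondecreasing affine functions, so it is convex and nondecreasing. For $L,M\in\mathbb R_+^n$, Lemma 4 gives

$$\langle w(M),L-M\rangle\le\langle w(L),L-M\rangle\le H(L).$$

Taking the supremum over $M$ gives $R(L)\le H(L)$. For any $L\in\mathbb R^n$ it follows that

$$\langle w(0),L\rangle\le R(L)\le R(L_+)\le H(L_+).$$

Hence $R$ is finite and $R(0)=0$.

Choosing $M=L$ in the definition of $R(2K)$ gives

$$R(2K)\ge2\langle w(L),K\rangle-H(L)=H(L)-2\langle w(L),L-K\rangle.$$

This proves (4). For $L=L(\theta^*)$ and $K=L(\theta)$, the inner product in (4) is nonpositive by Definition 1. This proves (5).

Since $R$ is finite and convex, $R(L)=\max_q(\langle q,L\rangle-R^*(q))$, where $R^*$ is its Fenchel conjugate. Since $R$ is nondecreasing, the domain of $R^*$ lies in $\mathbb R_+^n$. If $w$ is normalized, then $R(L+c\mathbf 1)=R(L)+c$ for all real $c$, so this domain lies in $\Delta_n$. ∎

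## Appendix C. Proof of Theorem 6: Optimality of the Factor Two

### C.1 Problems on a segment

Given $U,K\in\mathbb R_+^n$, consider $L(\theta)=(1-\theta)U+\theta K$ on $\Theta=[0,1]$. If $\langle w(U),K\rangle\ge H(U)$, then $0$ is an equilibrium. Any rule that minimizes $F$ up to a factor $C$ therefore satisfies

$$\langle w(U),K\rangle\ge H(U)\quad\Longrightarrow\quad F(U)\le F(CK).\tag{7}$$

If $w$ is a miner and the inequality on the left is strict, then $0$ is the only equilibrium. Indeed, for $\theta>0$, Lemma 4 gives

$$\langle w(L(\theta)),K-U\rangle\ge\langle w(U),K-U\rangle>0.$$

### C.2 Running threshold

Let $n=r^2$. Define a sawtooth vector, with indices modulo $n$, by

$$v_i=\frac{i(r-1)}n\quad(0\le i\le r),\qquad v_i=\frac{n-i}n\quad(r\le i\le n).$$

Since $v_i\ge v_{i-1}-1/n$ for all $i$, the threshold at $v$ is $u_i=v_{i-1}-1/n$. Thus $w_i(v)=1/r$ for $1\le i\le r$, and all other weights are zero. It follows that

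$$H(v)=\frac{r^2-1}{2n}<\frac12,\qquad\sum_iw_i(v)\,v_{i+r}=\frac1r\sum_{i=1}^r\frac{n-r-i}{n}\ge1-\frac2r.$$

For $0\le j\le r$, define positive vectors $V^j$ by $V^j_i=v_{i+jr}+1/r$. Note that $V^r=V^0$. The rule is shift invariant and commutes with rotations of the indices. Hence, for $j<r$,

$$H(V^j)<\frac{r+2}{2r},\qquad\langle w(V^j),V^{j+1}\rangle\ge\frac{r-1}r.$$

With $s=(r+2)/(2(r-1))$, we obtain $\langle w(V^j),sV^{j+1}\rangle>H(V^j)$.

Suppose that the rule minimizes an admissible $F$ up to a factor $C<1/s=2-6/(r+2)$. By (7) and admissibility,

$$F(V^j)\le F(CsV^{j+1})<F(V^{j+1})\qquad(0\le j<r).$$

This contradicts $V^r=V^0$.

### C.3 Random tolerance

Fix $C<2$. Choose an integer $r\ge2$ such that $a=1/C-1/2-2/r>0$, and an integer $J>1/a$. Take disjoint groups of examples $A_0,\dots,A_{(J+1)r}$ with $|A_k|=r^k$. For $0\le j\le J$, let $V^j$ take the value

$$\min\{1,\ (j+1-k/r)_+\}$$

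on $A_k$. The maximum of $V^j$ is $1$.

For $0\le l<r$ and $t\in[1-(l+1)/r,\ 1-l/r)$, we have

$$\{V^j>t\}=A_0\cup\dots\cup A_{jr+l}.$$

The distribution $w(V^j)$ is the average of the uniform distributions on these $r$ sets.

In the set with index $l$, the last group contains a fraction at least $1-1/r$ of the examples and has loss $1-l/r$. All other losses are at most $1$. The mean loss on this set is therefore at most $1-l/r+1/r$. Averaging over $l$ gives

$$H(V^j)\le\frac12+\frac3{2r}.$$

For $j<J$, the vector $V^{j+1}$ equals $1$ on the support of $w(V^j)$. By shift invariance,

$$\big\langle w(V^j+a\mathbf 1),\,V^{j+1}/C\big\rangle=\frac1C>H(V^j)+a=H(V^j+a\mathbf 1).$$

Suppose that the rule minimizes a DRO objective $F$ up to a factor $C$. Then (7) gives $F(V^j)+a\le F(V^{j+1})$. Summing over $j$,

$$1<Ja\le F(V^J)-F(V^0)\le F(\mathbf 1)-F(0)=1,$$

which is a contradiction. ∎

## Appendix D. Proof of Theorem 7: Convergence of SGD with a Miner

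Write $g_t=g_{i_t}(\theta_t)$. Let $\bar g_t=\sum_ip_{t,i}\,g_i(\theta_t)$ be its conditional mean given the past, and let $\delta_t=\|M_t-L(\theta_t)\|_\infty$. Projection is nonexpansive, so for every $\theta\in\Theta$,

$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\eta_t\langle g_t,\theta_t-\theta\rangle+\eta_t^2G^2.\tag{8}$$

By (2),

$$\langle p_t,M_t-L(\theta)\rangle\le\langle\bar g_t,\theta_t-\theta\rangle+\xi+\delta_t.\tag{9}$$

### D.1 Finite-time guarantee

Let $\eta$ be the constant step size. Summing (8) gives

$$\frac1T\sum_{t=1}^T\langle g_t,\theta_t-\theta\rangle\le\frac{D^2}{2\eta T}+\frac{\eta G^2}2.$$

Each $\langle g_t,\theta_t-\theta\rangle$ lies in $[-GD,GD]$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma$,

$$\frac1T\sum_{t=1}^T\langle\bar g_t-g_t,\theta_t-\theta\rangle\le GD\sqrt{\frac{2\log(1/\gamma)}T}.$$

If all ages are at most $\tau$, then $\delta_t\le\tau\eta G^2$. Moreover,

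$$\frac{D^2}{2\eta T}+\frac{\eta G^2}2+\tau\eta G^2=GD\sqrt{\frac{1+2\tau}T}.$$

Put $K=L(\theta)+\varepsilon\mathbf 1$. These bounds and (9) give $\sum_t\langle p_t,M_t-K\rangle\le0$. Apply (4) to $M_t$ and $K$, divide by $Z(M_t)$, and sum:

$$\sum_{t=1}^T\frac{R(M_t)-R(2K)}{Z(M_t)}\le2\sum_{t=1}^T\langle p_t,M_t-K\rangle\le0.$$

Let $\bar M$ be the average of the $M_t$ with the weights that define $\bar\theta$. By convexity of $R$, we have $R(\bar M)\le R(2K)$.

Finally, apply (2) with base point $\bar\theta$ and $\theta'=\theta_t$, and take the same weighted average. The linear terms cancel, so coordinatewise

$$L(\bar\theta)\le\bar M+(\xi+\tau\eta G^2)\mathbf 1\le\bar M+\varepsilon\mathbf 1.$$

Since $R$ is nondecreasing, part 1 follows.

### D.2 Almost sure convergence

The correspondence

$$\theta\mapsto\arg\min_{\theta'\in\Theta}\langle w(L(\theta)),L(\theta')\rangle$$

has nonempty convex values and a closed graph. Kakutani's theorem gives an equilibrium.

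If $L$ and $M$ are the loss vectors of two equilibria, adding their defining inequalities gives $\langle w(L)-w(M),L-M\rangle\le0$. Lemma 4 then gives $w(L)=w(M)$. Call this common vector $w^*$.

The vectors $M_t$ and $L(\theta)$ lie in a fixed compact box, on which $0<Z_-\le Z\le Z_+$. The assumption on the ages gives $\delta_t=O(t^{-a}\log t)$ almost surely. Hence $\delta_t\to0$ and $\sum_t\eta_t\delta_t<\infty$.

Fix an equilibrium $\theta^*$ with loss vector $L^*$, and set

$$Y_t=\langle w(M_t)-w^*,M_t-L^*\rangle+\langle w^*,L(\theta_t)-L^*\rangle.$$

Both terms are nonnegative. Also $\langle w(M_t),M_t-L^*\rangle\ge Y_t-Z_+\delta_t$. By (8) and (9),

$$\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\frac{2\eta_t}{Z_+}Y_t+2\Big(1+\frac{Z_+}{Z_-}\Big)\eta_t\delta_t+\eta_t^2G^2.$$

We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted processes satisfy $\mathbb E_tX_{t+1}\le X_t-B_t+E_t$ and $\sum_tE_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum_tB_t<\infty$.

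It follows that $\|\theta_t-\theta^*\|$ converges and $\sum_t\eta_tY_t<\infty$ almost surely. Apply this to a countable dense set of equilibria. By the triangle inequality, almost surely the distance from $\theta_t$ to every equilibrium converges.

Since $\sum_t\eta_t=\infty$, there is a subsequence along which $Y_t\to0$ and $\theta_t$ tends to some $\theta'$. Along it, $M_t\to L'=L(\theta')$. By continuity,

$$\langle w(L')-w^*,L'-L^*\rangle=0,\qquad\langle w^*,L'-L^*\rangle=0.$$

The first equality and Lemma 4 give $w(L')=w^*$. The second shows that $\theta'$ minimizes the $w^*$-weighted loss. Hence $\theta'$ is an equilibrium. The sequence $\|\theta_t-\theta'\|$ converges and has a subsequence tending to zero, so $\theta_t\to\theta'$. ∎

## Appendix E. Proofs of Theorem 8 and Corollary 9: Link with the Loss Percentiles

We first establish two comparisons.

Let $B\subseteq S$, and suppose that $M\in\mathbb R_+^n$ satisfies $M_i\le t$ on $B$. Two applications of Lemma 4 with threshold zero give

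$$w_B(M)\le w_B(t\mathbf 1_B)\le w_S(t\mathbf 1_B)\le w_S(t\mathbf 1_S)=\mu(S,t).\tag{10}$$

Next, let $S\subseteq\{L>2t\}$ and $A=\{L>t\}$. The vector $L-t\mathbf 1_S$ exceeds $t$ on $A$ and is at most $t$ outside $A$. By Lemma 4,

$$w_{\{L>t\}}(L)\ge w_A(t\mathbf 1_S)\ge\mu(S,t).\tag{11}$$

Inequality (10) also shows that $\mu(S,\cdot)$ is nondecreasing, so $\Psi$ is well defined and finite.

**Proof of Theorem 8.** For every $M\in\mathbb R_+^n$, inequality (10) gives

$$\langle w(M),L-M\rangle\le\sum_iw_i(M)(L_i-M_i)_+=\int_0^\infty w_{\{M\le t<L\}}(M)\,dt\le\Psi(L).$$

Hence $R(L)\le\Psi(L)$. Integrating (11) with $S=\{L>2t\}$ gives

$$H(L)=\int_0^\infty w_{\{L>t\}}(L)\,dt\ge\Psi(L/2).$$

Taking $K=L$ in (4) gives $H(L)\le R(2L)$. These three inequalities prove (6). Together with (5), they give

$$\Psi(L(\theta^*)/2)\le H(L(\theta^*))\le R(2L(\theta))\le\Psi(2L(\theta)).\qquad∎$$

**Proof of Corollary 9.** Suppose that $t\mu(S,t)\le\epsilon$. Take $U=t\mathbf 1_S$ and $K=\epsilon\mathbf 1$ in Appendix C.1. Then

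$$H(U)=t\mu(S,t)\le\epsilon=\langle w(U),K\rangle.$$

So $U$ is the loss vector of an equilibrium, and $\Lambda(S,\epsilon)\ge t$. This proves the lower bound.

Conversely, let $L^*$ be the loss vector of an equilibrium in a problem where some parameter has all losses at most $\epsilon$. Since the miner is normalized, $H(L^*)\le\epsilon$. If $L^*_i>2t$ on $S$, then (11) gives

$$t\mu(S,t)\le t\,w_{\{L^*>t\}}(L^*)\le H(L^*)\le\epsilon.$$

Thus $t\le t_S$, which proves the upper bound. ∎

## Appendix F. Proof of Theorem 10: Arbitrary Samplers

**Part 1.** Write $\kappa=\kappa(p)$. Let $P$ be $p$ or a stratified version of it, with mined loss $H_P$. Averaging the defining inequality of $\kappa$ over the strata gives

$$\langle P(M),L\rangle\le\kappa\,(H_P(L)+H_P(M))$$

for all positive $L$ and $M$. Define

$$F(L)=\sup_{M>0}\big(\langle P(M),L\rangle-\kappa H_P(M)\big).$$

This function is finite, convex and nondecreasing, and $F(L+c\mathbf 1)=F(L)+c$. As in Appendix B, it is a DRO objective. Moreover $F(L)\le\kappa H_P(L)$ for positive $L$.

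If $L^*$ is the loss vector of an equilibrium, then for every $\theta$,

$$F(2\kappa L(\theta))\ge2\kappa\langle P(L^*),L(\theta)\rangle-\kappa H_P(L^*)\ge\kappa H_P(L^*)\ge F(L^*).$$

**Part 2.** Let $P=p\oplus p$ and $C<\kappa(p)$. Choose positive $L,M$ with

$$\langle p(M),L\rangle>C\,(H(L)+H(M)).$$

Set $U=(L,M)$ and $V=(M,L)$. Then

$$H_P(U)=H_P(V)=\tfrac12(H(L)+H(M)),\qquad\langle P(U),V\rangle=\langle P(V),U\rangle\ge\tfrac12\langle p(M),L\rangle.$$

Thus $s=H_P(U)/\langle P(U),V\rangle$ satisfies $0<Cs<1$.

Suppose that $P$ minimizes an admissible $F$ up to a factor $C$. Applying (7) to $U$ and $sV$ gives $F(U)\le F(CsV)<F(V)$. Exchanging $U$ and $V$ gives $F(V)<F(U)$, a contradiction. Both segments have positive losses. ∎

## Appendix G. Proof of Proposition 11: Non-convex Losses

Extend $w$ to $\mathbb R^n$ by shift invariance. The extension is continuous, and it is monotone by Lemma 4.

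Suppose first that the integral of $w$ around every smooth closed curve is zero. Then $w=\nabla F$ for a $C^1$ function $F$. This function is convex because $w$ is monotone. Since $\nabla F\in\Delta_n$, it is a DRO objective, as in Appendix B.

At an equilibrium with loss vector $L^*$,

$$F(L(\theta))\ge F(L^*)+\langle w(L^*),L(\theta)-L^*\rangle\ge F(L^*).$$

The mining flow is the gradient flow of $F\circ L$. This gives alternative 1.

Otherwise there is a smooth $1$-periodic curve $\zeta$ such that $\psi(s)=\langle w(\zeta(s)),\zeta'(s)\rangle$ has nonzero mean. After reversing the curve if necessary, this mean is $-3a$ for some $a>0$. By mollification, choose a smooth $1$-periodic function $\chi$ with the same mean and $|\chi-\psi|\le a$. For $\theta\ge0$, define

$$L(\theta)=\zeta(\theta)+\Big(c-\int_0^\theta(\chi(s)+2a)\,ds\Big)\mathbf 1,$$

where $c$ is large enough that $L$ is positive on $[0,1]$.

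These losses are smooth and Lipschitz, and $L(\theta+1)=L(\theta)+a\mathbf 1$. They are therefore positive on $[0,\infty)$. By normalization and shift invariance, the mining flow satisfies

$$\dot\theta=-\langle w(L(\theta)),L'(\theta)\rangle=\chi(\theta)-\psi(\theta)+2a\in[a,3a].$$

Hence $\theta\to\infty$ and every loss tends to infinity. This gives alternative 2.

The alternatives exclude each other, because a DRO objective satisfies $F(L)\ge F(0)+\min_iL_i$. ∎
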